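\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\G{\mathbb G}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\Ec{\mathcal E}
\def\Fc{\mathcal F}
\def\Vc{\mathcal V}
\def\Xc{\mathcal X}
\def\eps{\varepsilon}
\def\vt{\vartheta}
\def\1{\mathbf 1}
\def\pub{\mathrm{pub}}
\def\FB{\mathrm{FB}}
\def\BR{\mathrm{BR}}
\def\NE{\mathrm{NE}}

\title{Contracting with competitive interacting Agents\\ under private recommendations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model of Elie and Possama\"i, a Principal hires competing Agents who control the drift of a Brownian output, utilities are exponential, and the best contract written on the output is linear. We optimise instead over all mechanisms, allowing lotteries, mixed strategies and private messages. Liability is unlimited and the Principal selects the equilibrium. We assume that drift and costs do not depend on the output, that the drift is a sum of individual contributions of at least quadratic cost, and that the sum of the comparison maps is Lipschitz. We bound the value from both sides through a static problem and a scalar BSDE. The bounds give the exact value when the drift is linear in unconstrained efforts. For general action sets, they give the exact long-run growth rate when the data are time-homogeneous and comparison is linear. In the linear-quadratic case, the linear contract remains optimal if the Agents act in orthogonal directions relative to the noise, and is generically suboptimal otherwise. In the two-Agent benchmark of Elie and Possama\"i, lotteries over three linear contracts approach the first best.
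\end{abstract}

\noindent\textit{AMS 2020 subject classification:} 91B41, 91A15, 93E20.\\
\textit{JEL classification:} C73, D82, D86, M52.

\section{Introduction}

An employer who cannot see how hard her staff work has to pay them on results, and therefore to load them with risk. Contract theory measures the resulting loss by comparing the first best, where the Principal dictates the actions, with the second best, where she must induce them. In static models, Mirrlees \cite{mir} showed that the gap may vanish, because a severe penalty on very poor results provides incentives almost for free. Holmstr\"om and Milgrom \cite{hm} moved to continuous time, where an Agent who watches the output adapts his effort and defeats such schemes. With exponential utilities, the optimal contract is then linear and the gap is in general positive. The dynamic programming treatment of such problems was developed by Sannikov \cite{san} and by Cvitani\'c, Possama\"i and Touzi \cite{cpt}.

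Versions with several Agents were studied by Koo, Shim and Sung \cite{kss}, Barlo and \"Ozdo\u{g}an \cite{bo}, and Elie and Possama\"i \cite{ep}, whose paper is our starting point. Their Agents may help or hinder each other and care about relative performance. The second-best theorem of \cite[Section 4.2.2]{ep} concerns linear comparison maps and coefficients independent of the output. It states that a linear contract, obtained from a static maximisation, is optimal. Since then, Elie, Mastrolia and Possama\"i \cite{emp} have treated a continuum of Agents. Hern\'andez Santib\'a\~nez \cite{hs} has relaxed the integrability conditions, added jumps, and given existence conditions for a risk-neutral Principal. With one Agent, Huang and Touzi \cite{ht} reduce the non-Markovian exponential problem to a scalar backward stochastic differential equation (BSDE), and Kr\v{s}ek and Possama\"i \cite{kp} use randomisation to obtain existence. In none of these models does the Principal tell one Agent something that she hides from another.

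Outside this framework, such messages are known to matter. They are part of Myerson's general formulation \cite{my}. Legros and Matthews \cite{lm} approach efficiency in partnerships by letting a partner take unusual actions with small probability. Rahman and Obara \cite{ro} and Rahman \cite{r1} characterise by duality what secret recommendations can enforce, and Rahman \cite{r2} uses them to sustain collusion with frequent actions. Cacciamani et al.\ \cite{cbcg} show that their benefit can be unbounded in finite models with limited liability. We borrow the rare secret recommendation from this literature, and the rare large penalty from Mirrlees. To our knowledge, the value over all mechanisms has not been determined in the Holmstr\"om--Milgrom model with several Agents.

We keep the technology and the preferences of \cite{ep}, and let the Principal choose what each Agent knows. If all Agents must share the same information, the solution of \cite{ep} remains optimal (Theorem \ref{th:pub}). Our main result, Theorem \ref{th:main}, removes this restriction for drifts that are additive across Agents, with costs at least quadratic in the drift. It gives the exact value for drifts linear in unconstrained efforts, which covers the explicit second-best benchmark of \cite{ep}. For nonlinear additive drifts and arbitrary closed action sets, it gives the long-run growth rate when the data are time-homogeneous and comparison is linear. With bounded actions, the error in the value is then $O(\log T)$. Corollary \ref{cor:lq} decides, in the linear-quadratic case, when the contract of \cite{ep} is optimal among all mechanisms. In their benchmark it never is, and the true value is the first best.

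The improvement works as follows. With a small probability, and without telling Agent $i$, the Principal asks his colleagues to shift the drift. In that event he receives a steep contract and pays a large fine, which keeps the event relevant to him although it is rare. Watching the output would normally let him dismiss it. We choose the slope so that each change in the likelihood of the event is exactly offset by a change in his marginal utility there. Its weight in his decisions then stays constant, and the argument of \cite{hm} against rare penalties no longer applies.

On the mathematical side, Agents with different filtrations have no common continuation value to serve as a state variable. Our upper bound combines H\"older's inequality with a static duality, in which each multiplier depends only on the information of one Agent. The lower bound uses exact Nash equilibria. We must therefore control deviations by which an Agent changes what he infers from the output.

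Section \ref{sec:model} describes the model. Section \ref{sec:pub} develops the tools and solves the problem under common information. Section \ref{sec:priv} treats general mechanisms and the linear-quadratic case.

\medskip
\noindent\textbf{Notations:} $|\cdot|$ is the Euclidean norm and $\1_N=(1,\dots,1)$. The profile $(\alpha,a^{-i})$ is $a$ with its $i$th component replaced by $\alpha$. Time integrals without limits are over $[0,T]$, and the constant $C$ may change from line to line. For a Brownian motion $W$ with augmented filtration $\F^W$, we write $\Ec_t(\mu):=\exp(\int_0^t\mu\cdot dW-\frac12\int_0^t|\mu|^2ds)$.

\section{Formulation of the problem}\label{sec:model}

\subsection{The firm and the efforts of the Agents}

Fix a horizon $T>0$ and $N\ge1$ Agents. Agent $i$ acts in a non-empty closed subset $A_i$ of a Euclidean space, and $A:=\prod_iA_i$. The output $X$ is $\R^N$-valued, with volatility matrix $\Sigma_t$ and drift $b(t,a)$. Agent $i$ bears a cost at rate $k_i(t,a^i)\ge0$, and values his relative performance at $\Gamma_i(X_T)$. Set
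\[
\lambda(t,a):=\Sigma_t^{-1}b(t,a),\qquad k(t,a):=\sum_ik_i(t,a^i),\qquad g(x):=\sum_i\big(x^i+\Gamma_i(x)\big).
\]
The first assumption is in force throughout.

\begin{Assumption}\label{as:1}
The map $\Sigma$ is Borel, and $\Sigma$ and $\Sigma^{-1}$ are bounded. The maps $b$ and $k_i$ are Borel, and continuous in the action. Uniformly in $t$, we have $|b(t,a)|\le C(1+|a|)$, $k_i$ is bounded on bounded sets, and $k_i(t,\alpha)/|\alpha|\to\infty$ as $|\alpha|\to\infty$. Each $\Gamma_i$ is Borel with linear growth, and $g$ is Lipschitz.
\end{Assumption}

We require neither smoothness nor convexity, nor that the static game between the Agents has an equilibrium for every sensitivity. The second-best theorem of \cite{ep} needs all three, as well as linear maps $\Gamma_i$. On the other hand, we add the closedness of $A_i$, the bound on $\Sigma^{-1}$ and the uniformity in $t$. The second assumption is used only when the Agents have different information.

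\begin{Assumption}\label{as:2}
We have $\lambda(t,a)=\sum_i\lambda_i(t,a^i)$, where $\lambda_i$ is Borel, continuous in the action, and satisfies $|\lambda_i|^2\le C(1+k_i)$. We then write $\lambda_{-i}:=\lambda-\lambda_i$.
\end{Assumption}

\subsection{Mechanisms and admissible efforts}

\begin{Definition}
A mechanism consists of a filtered probability space $(\Omega,\Fc,\F,\P)$ with an $N$-dimensional $\F$-Brownian motion $W$, subfiltrations $\G^1,\dots,\G^N$ to which $W$ is adapted, and an $\Fc_T$-measurable payment $\xi\in\R^N$ with exponential moments of all orders. All filtrations satisfy the usual conditions. The mechanism is public if $\G^1=\dots=\G^N$, and classical if all the filtrations equal $\F^W$.
\end{Definition}

The output is $X_t:=\int_0^t\Sigma_sdW_s$. The filtration $\G^i$ contains what Agent $i$ knows: the output, his messages and his own randomisation. The contracts of \cite{ep} are classical mechanisms.

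An $A$-valued process $a$ is \emph{admissible} if the following hold: each $a^i$ is $\G^i$-predictable; $\int k(t,a_t)dt$ has exponential moments of all orders; $\int|\lambda(t,a_t)|^2dt<\infty$ a.s.; and $\Ec(\lambda(\cdot,a))$ is a martingale with a terminal moment of some order greater than $1$. Then
\[
W^a:=W-\int_0^\cdot\lambda(t,a_t)dt
\]
is a Brownian motion under $\P^a:=\Ec_T(\lambda(\cdot,a))\cdot\P$. We write $\Ec^a(\mu)$ for the stochastic exponential built on $W^a$.

\subsection{The objective functions}

Let $R_i>0$ and $R_P>0$ be the risk aversions of Agent $i$ and of the Principal, and let
\[
\kappa:=\sum_i\frac1{R_i},\qquad\tau:=\kappa+\frac1{R_P}.
\]
Their certainty equivalents $J_i(a)$ and $J(a)$ are defined by
\[
e^{-R_iJ_i(a)}=\E^{\P^a}\Big[e^{-R_i(\xi^i+\Gamma_i(X_T)-\int k_i(t,a^i_t)dt)}\Big],\qquad
e^{-R_PJ(a)}=\E^{\P^a}\Big[e^{-R_P(X_T-\xi)\cdot\1_N}\Big].
\]
An admissible $a$ is an \emph{equilibrium} if $J_i(a)\ge J_i(\alpha,a^{-i})$ for all $i$ and all admissible $(\alpha,a^{-i})$. Fix reservation levels $w_i\in\R$, with sum $\bar w$. The value of the Principal is
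\[
V:=\sup\big\{J(a):\ a\text{ is an equilibrium of some mechanism, and }J_i(a)\ge w_i\text{ for all }i\big\}.
\]
Restricting to public mechanisms defines $V^\pub$, and dropping the equilibrium condition defines $V^\FB$. Thus $V^\pub\le V\le V^\FB$.

As in \cite{hs,my}, the Principal selects the equilibrium. In \cite{ep}, the Agents may first discard some equilibria according to a given order. Our upper bounds hold under that convention too, whereas our lower bounds use the Principal's selection.

\section{The public second-best problem}\label{sec:pub}

\subsection{A static problem and a scalar BSDE}

For $q\in\R^N$, $a\in A$ and $\zeta=(\zeta^1,\dots,\zeta^N)\in(\R^N)^N$, let
\[
\beta(t,q,a,\zeta):=q\cdot\lambda(t,a)-k(t,a)-\sum_i\frac{R_i}2|\zeta^i|^2-\frac{R_P}2\Big|q-\sum_i\zeta^i\Big|^2 .
\]
Write $a\in\NE(t,z)$ if each $a^i$ maximises $\alpha\mapsto z^i\cdot\lambda(t,\alpha,a^{-i})-k_i(t,\alpha)$. The static problem of \cite{ep}, with sensitivities taken with respect to $W$, is
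\[
h^\pub(t,q):=\max\{\beta(t,q,a,z):\ z\in(\R^N)^N,\ a\in\NE(t,z)\}.
\]
For bounded $q$, we have $\beta\le C-|a|-|\zeta|$. The cost-minimising profiles are bounded uniformly in $t$ and lie in $\NE(t,0)$. Hence the maximum is attained, and both $h^\pub$ and the maximisers are bounded for bounded $q$. Moreover $h^\pub+R_P|q|^2/2$ is convex in $q$, as a supremum of affine functions. So $h^\pub$ is locally Lipschitz in $q$, uniformly in $t$.

All constraint sets in this paper have a Borel graph in $t$, because optimality conditions and closed convex hulls can be described with a countable dense set of actions. Suprema over them are therefore Lebesgue measurable in $t$. For compact sets, the measurable maximum theorem gives maximisers that are measurable in $(t,q)$. We modify such functions on a null set of times to make them Borel.

Call $h(t,q)$ a \emph{generator} if it is measurable in $t$, and locally bounded and locally Lipschitz in $q$, uniformly in $t$. By \cite[Theorem 2.2]{cn}, a BSDE with such a deterministic generator, whose terminal condition has a bounded Malliavin derivative, has a unique solution with bounded integrand. As $g$ is Lipschitz, we obtain a constant $Y_0[h]$ and a bounded $\F^W$-predictable process $q$ such that
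\begin{equation}\label{eq:bsde}
g(X_T)=Y_0[h]-\int h(t,q_t)dt+\int q_t\cdot dW_t.
\end{equation}
If $g(x)=p\cdot x$, then $q_t=\Sigma_t^\top p$ and $Y_0[h]=\int h(t,\Sigma_t^\top p)dt$.

\subsection{The best reactions of the Agents}

In this subsection, $a$ is an equilibrium with $J_i(a)\ge w_i$ for all $i$. We suppose that the mechanism is public or that Assumption \ref{as:2} holds. Define
\[
L^i:=\exp\Big(-R_i\Big(\xi^i+\Gamma_i(X_T)-\int k_i(t,a^i_t)dt-J_i(a)\Big)\Big),\qquad\Q^i:=L^i\cdot\P^a.
\]
Under $\P^a$, the variable $L^i$ has mean one and, by H\"older's inequality, moments of all orders. Let $\Pi^i$ be the conditional expectation under $dt\otimes\Q^i$ given the $\G^i$-predictable $\sigma$-field. Since $|\lambda|\le C(1+k)$, the process $\hat\lambda^i:=\Pi^i[\lambda(\cdot,a)]$ is well defined.

\begin{Lemma}\label{lem:foc}
There is a $\G^i$-predictable process $z^i$ such that $a^i_t$ maximises $\alpha\mapsto z^i_t\cdot\lambda(t,\alpha,a^{-i}_t)-k_i(t,\alpha)$, $dt\otimes\P$-a.e., and such that, with
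\[
\eta^i:=z^i+\frac{\lambda(\cdot,a)-\hat\lambda^i}{R_i},
\]
the process $\widehat W^i:=W^a+R_i\int_0^\cdot\eta^i_tdt$ is a $(\Q^i,\G^i)$-Brownian motion.
\end{Lemma}

\begin{proof}
\textbf{Step 1.} Let $L_t:=\E^{\P^a}[L^i|\Fc_t]$. The Kunita--Watanabe decomposition gives an $\F$-predictable $Z$ with $d\langle L,W^a\rangle=-R_iL_-Z\,dt$ and $L_-Z\in L^2(dt\otimes\P^a)$. In particular, $Z\in L^1(dt\otimes\Q^i)$. By Girsanov's theorem, $W$ has drift $\lambda(\cdot,a)-R_iZ$ under $(\Q^i,\F)$. Put $z^i:=\Pi^i[Z]$. Then $\widehat W^i=W-\int_0^\cdot(\hat\lambda^i-R_iz^i)dt$ is a $(\Q^i,\G^i)$-martingale, hence a Brownian motion by L\'evy's theorem.

\textbf{Step 2.} Fix $\alpha\in A_i$ and a $\G^i$-predictable set $G$ on which $a^i$ is bounded (on which $a$ is bounded, in the public case). The processes
\[
\delta:=\big(\lambda(\cdot,\alpha,a^{-i})-\lambda(\cdot,a)\big)\1_G,\qquad\chi:=\big(k_i(\cdot,\alpha)-k_i(\cdot,a^i)\big)\1_G
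\]
are bounded and $\G^i$-predictable in both cases. Let $I=(s,s']$. Playing $\alpha$ on $G\cap(I\times\Omega)$ and $a^i$ elsewhere is admissible, by H\"older's inequality. This deviation multiplies $e^{-R_iJ_i}$ by $\E^{\P^a}[L_{s'}M_{s'}]$, where
\[
M_t:=\Ec^a_t(\delta\1_I)\exp\Big(R_i\int_s^t\chi\,du\Big),\qquad t\in I.
\]
The factor is at least $1$, so integration by parts gives $\E^{\P^a}\int_IL_tM_t(\chi_t-Z_t\cdot\delta_t)dt\ge0$.

Sum over the intervals of a partition and let the mesh go to $0$. Then $M\to1$ in $L^2(dt\otimes\P^a)$, and we get
\[
\E^{\Q^i}\int(\chi_t-z^i_t\cdot\delta_t)dt=\E^{\Q^i}\int(\chi_t-Z_t\cdot\delta_t)dt\ge0.
\]
We conclude by varying $G$ and letting $\alpha$ range over a countable dense set.
\end{proof}

For $\eta,v\in(\R^N)^N$, introduce the Lagrangian
\begin{align}
\Psi(t,q,a,\eta,v)&:=\max_\zeta\Big\{\beta(t,q,a,\zeta)+\sum_iv^i\cdot(\zeta^i-\eta^i)\Big\}\label{eq:psi}\\
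&=q\cdot\lambda(t,a)-k(t,a)+\sum_i\Big(\frac{|v^i|^2}{2R_i}-v^i\cdot\eta^i\Big)-\frac1{2\tau}\Big|q-\sum_i\frac{v^i}{R_i}\Big|^2.\nonumber
\end{align}
It is strongly convex in $v$, because $|\sum_iv^i/R_i|^2\le\kappa\sum_i|v^i|^2/R_i$ and $\kappa<\tau$. The maximiser $\zeta(v)$ is affine in $v$, and $\nabla_v\Psi=\zeta(v)-\eta$. In particular, $\min_v\Psi=\beta(t,q,a,\eta)$.

\begin{Lemma}\label{lem:up}
Let $h$ be a generator, $q$ the process in \eqref{eq:bsde}, and $\epsilon\in L^1([0,T])$. Suppose that each $v^i$ is bounded and $\G^i$-predictable, and that $\Psi(t,q_t,a_t,\eta_t,v_t)\le h(t,q_t)+\epsilon(t)$ a.e. Then
\[
J(a)\le Y_0[h]-\bar w+\int\epsilon(t)dt.
\]
\end{Lemma}

\begin{proof}
Let $L^0:=\exp(-R_P((X_T-\xi)\cdot\1_N-J(a)))$ and $M^i:=\exp(\int v^i\cdot d\widehat W^i-\frac12\int|v^i|^2dt)$. Under $\P^a$, the variable $L^0$ has mean one, and so does $L^iM^i$ by Lemma \ref{lem:foc}. By H\"older's inequality,
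\[
(L^0)^{1/(\tau R_P)}\prod_i(L^iM^i)^{1/(\tau R_i)}
\]
has mean at most one. The payments cancel in this product. With $\mu:=(\sum_iv^i/R_i-q)/\tau$, equation \eqref{eq:bsde} shows that it equals
\[
\Ec^a_T(\mu)\exp\Big\{\frac1\tau\Big(J(a)+\sum_iJ_i(a)-Y_0[h]+\int(h-\Psi)dt\Big)\Big\}.
\]
Since $\mu$ is bounded, $\Ec^a_T(\mu)$ has mean one, and the claim follows.
\end{proof}

For $v=0$, this proof uses neither the equilibrium condition nor Lemma \ref{lem:foc}. Hence
\begin{equation}\label{eq:fb}
V^\FB\le Y_0[h^\FB]-\bar w,\qquad h^\FB(t,q):=\max_{a\in A}\{q\cdot\lambda(t,a)-k(t,a)\}-\frac{|q|^2}{2\tau}.
\end{equation}

\subsection{Solving the Principal problem}

Let $a$ be a bounded admissible profile, $Z^i$ a bounded $\F$-predictable process, and $\Lambda^i>0$ an $\Fc_0$-measurable variable with finitely many values. Consider the payments
\begin{equation}\label{eq:xi}
\xi^i:=w_i-\Gamma_i(X_T)-\frac{\log\Lambda^i}{R_i}+\int\Big(k_i(t,a^i_t)+\frac{R_i}2|Z^i_t|^2\Big)dt+\int Z^i_t\cdot dW^a_t.
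\end{equation}
They have all exponential moments. Suppose that an admissible deviation $\alpha$ of Agent $i$ changes $\lambda$ by $\delta$ and $k_i$ by $\chi$. With $m^i:=\lambda(\cdot,a)-R_iZ^i$, multiplying out the exponentials gives
\begin{equation}\label{eq:dev}
e^{-R_i(J_i(\alpha,a^{-i})-w_i)}=\E\Big[\Lambda^i\,\Ec_T(m^i+\delta)\,e^{R_i\int(\chi-Z^i\cdot\delta)dt}\Big].
\end{equation}
Note that $\Ec(\mu+\delta)$ is a martingale for every bounded predictable $\mu$. Indeed, $\mu+\delta$ differs from the admissible drift $\lambda(\cdot,\alpha,a^{-i})$ by a bounded process. Similarly, for any generator $h$, \eqref{eq:bsde} gives
\begin{equation}\label{eq:pri}
e^{-R_P(J(a)-Y_0[h]+\bar w)}=\E^{\bar\P}\Big[\prod_i(\Lambda^i)^{-R_P/R_i}\,e^{R_P\int(h(t,q_t)-\beta(t,q_t,a_t,Z_t))dt}\Big],
\end{equation}
where $\bar\P:=\Ec^a_T(-R_P(q-\sum_iZ^i))\cdot\P^a$.

\begin{Theorem}\label{th:pub}
Under Assumption \ref{as:1}, $V^\pub=Y_0[h^\pub]-\bar w$, and this value is attained by a classical mechanism.
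\end{Theorem}

\begin{proof}
In a public mechanism, $\hat\lambda^i=\lambda(\cdot,a)$. So $\eta=z$ and $a_t\in\NE(t,z_t)$. On $\{|a|+|z|\le n\}$, let $v$ minimise $\Psi$, which gives $\Psi=\beta\le h^\pub$. Elsewhere, let $v^i:=z^i/(1+|z^i|)$, which gives $\Psi\le C-|a|-|z|\le h^\pub$ if $n$ is large. Lemma \ref{lem:up} yields the upper bound.

Conversely, let $(a_t,Z_t)$ attain $h^\pub(t,q_t)$, and use \eqref{eq:xi} with $\Lambda^i=1$. Every deviation has $\chi-Z^i\cdot\delta\ge0$. By \eqref{eq:dev}, $a$ is an equilibrium with $J_i(a)=w_i$. By \eqref{eq:pri}, $J(a)=Y_0[h^\pub]-\bar w$.
\end{proof}

For linear $\Gamma_i$, the pair $(a,Z)$ is deterministic and \eqref{eq:xi} is the linear contract of \cite{ep}. For nonlinear $g$, the reduction to a scalar BSDE parallels the one-Agent result of \cite{ht}.

\section{The second-best problem over all mechanisms}\label{sec:priv}

Assumption \ref{as:2} holds from now on.

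\subsection{Static schemes and the main result}

Let $\BR_i(t,z)$ be the set of maximisers of $\alpha\mapsto z\cdot\lambda_i(t,\alpha)-k_i(t,\alpha)$, and let
\[
C_i(t):=\overline{\rm conv}\,\{\lambda_{-i}(t,a):\ a\in A\}.
\]
This is the closed convex hull of the drifts that the colleagues of Agent $i$ can produce. An \emph{information structure} is a finite set $\Xi$, with a probability $\pi$ of full support and maps $s^1,\dots,s^N$ on $\Xi$, called signals.

\begin{Definition}
Let $\vt\in(0,1]$. A $\vt$-scheme at time $t$ is an information structure with random variables $(a^i,z^i,c^i,\zeta^i)_{i\le N}$ on it. We require that $(a^i,z^i,c^i)$ is a function of $s^i$, that $a^i\in\BR_i(t,z^i)$ and $c^i\in C_i(t)$, and that
\begin{equation}\label{eq:r}
\E^\pi[r^i|s^i]=0,\qquad\text{where}\quad r^i:=\zeta^i-z^i-\frac\vt{R_i}\big(\lambda_{-i}(t,a)-c^i\big).
\end{equation}
We let $h^\vt(t,q)$ be the supremum of $\E^\pi[\beta(t,q,a,\zeta)]$ over all $\vt$-schemes at time $t$.
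\end{Definition}

Here $z^i$ is the incentive that Agent $i$ feels, $\zeta^i$ is the risk that he bears, and $c^i$ is the drift that he fears from his colleagues. Deterministic schemes with $c^i=\lambda_{-i}$ have $\zeta=z$, so $h^\pub\le h^\vt$. Taking $v=0$ in \eqref{eq:psi} gives $h^\vt\le h^\FB$. The convexity argument used for $h^\pub$ then shows that $h^\vt$ is a generator.

\begin{Theorem}\label{th:main}
Let Assumptions \ref{as:1} and \ref{as:2} hold.
\begin{itemize}
\item[$(i)$] For every $\vt\in(0,1)$,
\[
Y_0[h^\vt]-\bar w+\kappa\log(1-\vt)\ \le\ V\ \le\ Y_0[h^1]-\bar w.
\]
The lower bound holds already for finite lotteries in which each Agent receives a single private message, at time $0$.
\item[$(ii)$] Suppose that every $C_i(t)$ is an affine subspace, as happens when each $A_i$ is a vector space and each $\lambda_i$ is affine in the action. Then
\[
V=Y_0[h^1]-\bar w.
\]
\item[$(iii)$] Suppose that $\Sigma$, $\lambda_i$ and $k_i$ do not depend on time, and that $g(x)=p\cdot x$. Let $V_T$ be the value for the horizon $T$. Then $V_T/T\to h^1(\Sigma^\top p)$ as $T\to\infty$. If moreover the $A_i$ are bounded, there is a constant $C$ such that
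\[
0\le Th^1(\Sigma^\top p)-\bar w-V_T\le\kappa\log T+C\qquad\text{for all }T\ge2.
\]
\end{itemize}
\end{Theorem}

For $N=1$ we have $C_1=\{0\}$, and Jensen's inequality given $s^1$ shows that $h^1=h^\pub$. Any gain over $V^\pub$ is thus due to the presence of several Agents.

\subsection{The upper bound}

We need multipliers for Lemma \ref{lem:up} that each use the information of one Agent only. Define
\[
\Xc_i(t):=\big\{(\alpha,z-c/R_i):\ z\in\R^N,\ \alpha\in\BR_i(t,z),\ c\in C_i(t)\big\},\qquad\Xc(t):=\prod_i\Xc_i(t).
\]
For $x=(x^i)_i$ with $x^i=(a^i,y^i)\in A_i\times\R^N$, put $\eta^i(t,x):=y^i+\lambda_{-i}(t,a)/R_i$. Let $\Vc$ be the convex set of tuples $v=(v^i)_i$ of the form
\[
v^i(\alpha,y)=\frac y{1+|y|}+\varphi^i(\alpha,y),
\]
with $\varphi^i$ continuous and compactly supported. Write $\Psi_v(t,q,x):=\Psi(t,q,a,\eta(t,x),(v^i(x^i))_i)$. The growth conditions give
\begin{equation}\label{eq:coer}
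\Psi_v(t,q,x)\le C-\tfrac12k(t,a)-|x|,
\end{equation}
where $C$ depends on $(q,v)$ only through bounds on $q$, on the $\varphi^i$ and on their supports.

\begin{Lemma}\label{lem:dual}
For all $(t,q)$, we have $\inf_{v\in\Vc}\sup_{x\in\Xc(t)}\Psi_v(t,q,x)\le h^1(t,q)$.
\end{Lemma}

\begin{proof}
We omit $(t,q)$. Let $\nu$ be a real number smaller than the left-hand side.

\textbf{Step 1.} We find a probability $\pi$ on the closure $\overline\Xc$ such that
\begin{equation}\label{eq:nu}
\E^\pi[\Psi_v]\ge\nu\qquad\text{for all }v\in\Vc.
\end{equation}
For a single $v$, the probabilities satisfying this inequality form a weakly compact set, by \eqref{eq:coer} and the continuity of $\Psi_v$. It is therefore enough to treat finitely many tuples $v_1,\dots,v_n$.

If no $\pi$ works for them, the convex hull of $\{(\Psi_{v_l}(x))_{l\le n}:x\in\Xc\}$ is disjoint from $[\nu,\infty)^n$. Separation gives a probability vector $(\mu_l)$ with $\sum_l\mu_l\Psi_{v_l}\le\nu$ on $\Xc$. By convexity, $v:=\sum_l\mu_lv_l$ satisfies $\Psi_v\le\nu$ on $\Xc$. This contradicts the choice of $\nu$.

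\textbf{Step 2.} By \eqref{eq:coer} and \eqref{eq:nu}, $k$ and $x$ are $\pi$-integrable. Hence each $\lambda_i$ is in $L^2(\pi)$. By dominated convergence, \eqref{eq:nu} extends to all bounded Borel functions $v^i(x^i)$.

Let $\bar\eta^i:=\E^\pi[\eta^i|x^i]$. Taking $v^i=R_i\bar\eta^i\1_{\{|\bar\eta^i|\le n\}}$ gives
\[
\nu\le C-\sum_i\frac{R_i}2\E^\pi\big[|\bar\eta^i|^2\1_{\{|\bar\eta^i|\le n\}}\big].
\]
So $\bar\eta^i$ is square integrable, and therefore so are $y^i$ and $\eta^i$. Thus \eqref{eq:nu} holds for all square-integrable $v^i(x^i)$.

On this Hilbert space, the strongly convex functional $v\mapsto\E^\pi[\Psi_v]$ has a minimiser $v$. Let $\zeta:=\zeta(v)$ be the maximiser in \eqref{eq:psi}. The first-order condition is $\E^\pi[\zeta^i-\eta^i|x^i]=0$. Consequently
\[
\E^\pi[\beta(a,\zeta)]=\E^\pi[\Psi_v]\ge\nu.
\]

\textbf{Step 3.} We discretise. Outside a large ball, replace $x^i$ by a fixed point of $\Xc_i$. Inside the ball, replace it by a nearby point from a finite subset of $\Xc_i$. This defines a finitely valued function $\tilde x^i$ of $x^i$. It can be chosen so that the changes in $\lambda_i$ and $y^i$ are arbitrarily small in $L^2$, and the change in $k_i$ is arbitrarily small in $L^1$. Set
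\[
s^i:=\tilde x^i,\qquad\tilde\zeta^i:=\E^\pi[\zeta^i|\tilde x]+\E^\pi[\eta^i(\tilde x)-\eta^i(x)|\tilde x^i].
\]
Then $\E^\pi[\tilde\zeta^i-\eta^i(\tilde x)|s^i]=0$. Choosing a representation $(\alpha,z-c/R_i)$ of each value of $\tilde x^i$, we obtain a $1$-scheme. The second term of $\tilde\zeta^i$ is small in $L^2$, and $\beta$ is a function of $a$ plus a concave quadratic function of $\zeta$. By Jensen's inequality, the value of this scheme is at least $\nu$ minus an arbitrarily small error. Hence $h^1\ge\nu$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{th:main}$(i)$]
Let $q$ be given by \eqref{eq:bsde} with $h=h^1$. Choose a sequence $(v_l)$ in $\Vc$ such that each element of $\Vc$ is a uniform limit of terms whose perturbations $\varphi^i$ have supports in a common compact set. Put
\[
\bar h_n(t,q'):=\min_{l\le n}\ \sup_{x\in\Xc(t)}\Psi_{v_l}(t,q',x).
\]
By \eqref{eq:coer}, the suprema may be restricted to bounded sets. They are thus continuous in $q'$ and along the above approximations, and Lemma \ref{lem:dual} gives $\lim_n\bar h_n\le h^1$. By Dini's theorem,
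\[
\epsilon_n(t):=\max_{|q'|\le\|q\|_\infty}(\bar h_n-h^1)^+(t,q')
\]
decreases to $0$. These functions are uniformly bounded, so $\int\epsilon_ndt\to0$.

Now take any mechanism, and any equilibrium $a$ satisfying the participation constraints. Let $z^i$ and $\eta^i$ be as in Lemma \ref{lem:foc}, and let $c^i:=\Pi^i[\lambda_{-i}(\cdot,a)]$. We have $c^i_t\in C_i(t)$ a.e., because this set is closed and convex and $t$ is measurable for the conditioning $\sigma$-field. Hence
\[
x^i_t:=(a^i_t,z^i_t-c^i_t/R_i)
\]
is $\G^i$-predictable, lies in $\Xc_i(t)$, and satisfies $\eta_t=\eta(t,x_t)$.

Let $l_t$ be the least index attaining $\bar h_n(t,q_t)$. It is $\F^W$-predictable, so $v^i_t:=v^i_{l_t}(x^i_t)$ is bounded and $\G^i$-predictable. Lemma \ref{lem:up} gives $J(a)\le Y_0[h^1]-\bar w+\int\epsilon_ndt$. Let $n\to\infty$.
\end{proof}

\subsection{The lower bound}

Fix $\vt\in(0,1)$.

\subsubsection{Schemes with strict incentives}

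Call a pair $(\alpha,z)$ \emph{$n$-strict} for Agent $i$ at time $t$ if, for all $\alpha'\in A_i$,
\begin{equation}\label{eq:strict}
k_i(t,\alpha')-k_i(t,\alpha)-z\cdot\delta\ge\frac{|\delta|^2\wedge1}n,\qquad\text{where }\delta:=\lambda_i(t,\alpha')-\lambda_i(t,\alpha).
\end{equation}
Enumerate, up to isomorphism, the information structures with rational probabilities. Let $\mathcal I_n$ be the independent product of the first $n$. A $\vt$-scheme on $\mathcal I_n$ is \emph{$n$-regular} if
\begin{itemize}
\item every value of $(a^i,z^i)$ is $n$-strict;
\item it comes with functions $(a^{i,j,u},z^{i,j,u})$ of $s^i$, for $j\ne i$ and $1\le u\le n!$, such that
\[
a^{i,j,u}\in\BR_j(t,z^{i,j,u}),\qquad c^i=\frac1{n!}\sum_u\sum_{j\ne i}\lambda_j(t,a^{i,j,u});
\]
\item all of $a^i$, $z^i$, $\zeta^i$, $a^{i,j,u}$ and $z^{i,j,u}$ are bounded by $n$.
\end{itemize}
These schemes form a compact subset of a Euclidean space that does not depend on $t$. Let $\underline h_n(t,q)$ be the maximum of $\E^\pi[\beta]$ over them. An $n$-regular scheme induces an $(n+1)$-regular one with the same value, so $\underline h_n$ is non-decreasing in $n$.

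\begin{Lemma}\label{lem:reg}
There is $n_0$ such that $n_0$-regular schemes exist at every time $t$. Moreover, $\underline h_n\uparrow h^\vt$ pointwise.
\end{Lemma}

\begin{proof}
We omit $t$. The function $H_i(z):=\max_\alpha\{z\cdot\lambda_i(\alpha)-k_i(\alpha)\}$ is convex and locally Lipschitz, uniformly in $t$. For $\alpha\in\BR_i(z)$, we have $\lambda_i(\alpha)\in\partial H_i(z)$.

\textbf{Step 1.} Call $z$ \emph{smooth} if, for some $y\in\R^N$ and $\gamma\ge1$,
\[
H_i(z+x)\le H_i(z)+y\cdot x+\gamma|x|^2\qquad\text{for }|x|\le1.
\]
Every $\alpha\in\BR_i(z)$ then has $\lambda_i(\alpha)=y=\nabla H_i(z)$. Since $k_i(\alpha')\ge(z+x)\cdot\lambda_i(\alpha')-H_i(z+x)$, the left-hand side of \eqref{eq:strict} is at least $x\cdot\delta-\gamma|x|^2$. The choice $x=\delta/(2\gamma(1\vee|\delta|))$ shows that $(\alpha,z)$ is $n$-strict for $n\ge4\gamma$.

Let $\gamma\ge1$ be a Lipschitz constant of $H_i$ on the ball of radius $2$, valid for all $t$. A maximiser $z$ of $H_i-\gamma|\cdot|^2$ on that ball has $|z|\le1$, so it is smooth with constant $\gamma$. Use these points in a deterministic scheme with $\zeta=z$ and $c^i=\lambda_{-i}$. This proves the first claim.

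\textbf{Step 2.} We record two approximation properties. By Alexandrov's theorem \cite[Section 6.4]{eg}, a finite convex function has a second-order expansion almost everywhere. So almost every $z$ is smooth. By \cite[Theorem 2.5.1]{cl}, $\partial H_i(z)$ is the convex hull of the limits of $\nabla H_i(z_l)$, where $z_l\to z$ within any prescribed full-measure set of points of differentiability. Best reactions to such $z_l$ are bounded, and their limit points lie in $\BR_i(z)$.

Hence, for each $\alpha\in\BR_i(z)$, there is a finite lottery on $\BR_i(z)$ with mean drift $\lambda_i(\alpha)$, whose outcomes are limits of best reactions to smooth points tending to $z$. Its mean cost is $k_i(\alpha)$, because $k_i=z\cdot\lambda_i-H_i(z)$ on $\BR_i(z)$.

Next, let $y\in\R^N$ and $\alpha_l\in\BR_j(ly)$. Then $y\cdot\lambda_j(\alpha_l)\ge y\cdot\lambda_j(\alpha)-k_j(\alpha)/l$ for every $\alpha$. So the drifts of best reactions have the same support function as $\lambda_j(A_j)$. It follows that rational convex combinations of sums $\sum_{j\ne i}\lambda_j(\alpha^j)$, with each $\alpha^j$ a best reaction, are dense in $C_i$.

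\textbf{Step 3.} Take any $\vt$-scheme. Replace each $a^i$ by the lottery of Step 2. Draw these lotteries independently given the point of $\Xi$, and append each outcome to the corresponding signal $s^i$. Keep $z$, $c$ and $\zeta$. The law of the $i$th lottery depends only on $s^i$, and mean drifts and costs are preserved. So \eqref{eq:r} and $\E^\pi[\beta]$ are unchanged.

On this enlarged structure, make three arbitrarily small changes. Move each value of $(a^i,z^i)$ to a pair made of a smooth point and a best reaction to it. Move each value of $c^i$ to a rational combination as in Step 2. Make $\pi$ rational. Then restore \eqref{eq:r} by subtracting from $\zeta^i$ the small vector $\E^\pi[r^i|s^i]$. The value changes arbitrarily little, and the resulting scheme induces an $n$-regular one for all large $n$.
\end{proof}

\subsubsection{The mechanism}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}$(i)$]
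Let $q$ be given by \eqref{eq:bsde} with $h=h^\vt$. By Lemma \ref{lem:reg}, Dini's theorem and dominated convergence,
\[
\epsilon_n(t):=\max_{|q'|\le\|q\|_\infty}(h^\vt-\underline h_n)(t,q')
\]
satisfies $\int\epsilon_ndt\to0$. Fix $n\ge n_0$, write $\mathcal I_n=(\Xi,\pi,(s^i)_i)$, and select measurably a scheme attaining $\underline h_n(t,q_t)$. For each $e\in\Xi$, this gives bounded $\F^W$-predictable processes $a^i_t(e)$, $z^i_t(e)$, $\zeta^i_t(e)$, $r^i_t(e)$, and so on.

Divide $(0,T]$ into intervals $I_l=(t_l,t_{l+1}]$ of length $\Delta\le1$, and let $0<\eps<1/(2N)$. Constants below may depend on $n$ and $\vt$, but not on $\Delta$ or $\eps$.

\textbf{Step 1: construction.} Fix $i$, and write $e'\sim e$ when $s^i(e')=s^i(e)$. On each $I_l$, solve the following system, indexed by $e\in\Xi$:
\begin{gather*}
df_t(e)=m^i_t(e)\cdot dW_t-\tfrac12|m^i_t(e)|^2dt,\quad f_{t_l}(e)=0,\qquad
\pi_t(e):=\frac{\pi(e)\exp f_t(e)}{\sum_{e'\sim e}\pi(e')\exp f_t(e')},\\
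\rho^i_t(e):=-\sum_{e'\sim e}\pi_t(e')r^i_t(e'),\qquad
m^i_t(e):=\lambda(t,a_t(e))-R_i\big(\zeta^i_t(e)+\rho^i_t(e)\big).
\end{gather*}
Its coefficients are bounded and Lipschitz in $f$, so it has a unique $\F^W$-adapted solution. The term $\rho^i$ will compensate for what Agent $i$ learns during $I_l$. By \eqref{eq:r}, $|\rho^i|\le C|f|$, and hence
\begin{equation}\label{eq:rho}
\E|\rho^i_t(e)|^2\le C\Delta.
\end{equation}

At time $0$, the Principal draws a sequence $\mathbf e=(e_l)_l$ with i.i.d.\ terms of law $\pi$, a uniform $U\in\{1,\dots,n!\}$, and a state $\theta\in\{0,\dots,N\}$ with $\P(\theta=i)=\eps$ for $i\ge1$. These draws are independent of each other and of $W$, and together with $W$ they generate $\F$.

If $\theta\in\{0,i\}$, Agent $i$ is told only $(s^i(e_l))_l$. Otherwise he is told $(\theta,U,\mathbf e)$. His filtration $\G^i$ is generated by this message and $W$. On $I_l$, with all processes evaluated at $e_l$, the recommended actions and the sensitivities are as follows.
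\begin{itemize}
\item If $\theta=0$, each Agent $j$ plays $a^j$, and $Z^j:=\zeta^j+\rho^j$.
\item If $\theta=i\ge1$, each Agent $j\ne i$ plays $a^{i,j,U}$, and $Z^j:=z^{i,j,U}$. Agent $i$ plays $a^i$, and
\[
Z^i:=\zeta^i+\rho^i+\frac1{R_i}\Big(\sum_{j\ne i}\lambda_j(\cdot,a^{i,j,U})-\lambda_{-i}(\cdot,a)\Big).
\]
\end{itemize}
The recommended profile $a^\star$ is bounded and admissible. The payments are given by \eqref{eq:xi} for the profile $a^\star$, with
\[
\Lambda^i:=\big(1-(N-1)\eps\big)\Big(\frac{1-\vt}{1-N\eps}\1_{\{\theta=0\}}+\frac\vt\eps\1_{\{\theta=i\}}\Big)+\1_{\{\theta\notin\{0,i\}\}}.
\]
The point of the construction is that $\lambda(\cdot,a^\star)-R_iZ^i$ equals $m^i(e_l)$ both when $\theta=0$ and when $\theta=i$.

\textbf{Step 2: equilibrium.} Fix $i$ and an admissible deviation. We claim that, for small $\Delta$, the expectation in \eqref{eq:dev} is at least $1$ conditionally on the message of Agent $i$. It equals $1$ when he does not deviate. The claim therefore implies that $a^\star$ is an equilibrium with $J_i(a^\star)=w_i$.

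If $\theta\notin\{0,i\}$, then $\Lambda^i=1$ and $\chi-Z^i\cdot\delta\ge0$, so the claim holds.

Otherwise, fix the message $(s^i(e_l))_l$. The processes $\delta$, $\chi$, $z^i$ and $\rho^i$ are then $\F^W$-predictable, and $\Ec_T(m^i+\delta)$ does not depend on $(\theta,U)$. After weighting by $\Lambda^i$, the states $\theta=0$ and $\theta=i$ have conditional probabilities $1-\vt$ and $\vt$. The corresponding average of $Z^i$ over $(\theta,U)$ is
\[
\zeta^i+\rho^i+\frac\vt{R_i}\big(c^i-\lambda_{-i}(\cdot,a)\big)=z^i+r^i+\rho^i.
\]
By Jensen's inequality in $(\theta,U)$, the conditional expectation is at least
\begin{equation}\label{eq:jensen}
\E\Big[\bar F_T\,e^{R_i\int(\chi-z^i\cdot\delta)dt}\Big].
\end{equation}
Here $\bar F_t$ is the average over $\mathbf e$, given the message, of
\[
F_t:=\Ec_t(m^i+\delta)\exp\Big(-R_i\int_0^t(r^i+\rho^i)\cdot\delta\,ds\Big).
\]
This average is a finite sum, so It\^o's formula gives
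\[
\bar F_T=\Ec_T(\tilde m+\delta)\exp\Big(-R_i\int(\tilde r+\rho^i)\cdot\delta\,dt\Big),
\]
where $\tilde m_t$ and $\tilde r_t$ are the averages of $m^i_t$ and $r^i_t$ under the conditional law of $\mathbf e$, reweighted by $F_t/\bar F_t$.

Now $F_t$ is a product of factors, one for each interval, and the $e_l$ are independent given the message. For $t\in I_l$, the reweighted law of $e_l$ is therefore
\[
\tilde\pi_t(e)\propto\pi_t(e)\exp\Big(-\int_{t_l}^t\big(m^i_s(e)+R_ir^i_s(e)\big)\cdot\delta_s\,ds\Big),
\]
on the set of points $e$ compatible with the message. Normalised exponential weights are Lipschitz in the exponents, uniformly in the base weights. Hence
\[
|\tilde r_t+\rho^i_t|=\Big|\sum_e(\tilde\pi_t(e)-\pi_t(e))r^i_t(e)\Big|\le C\int_{I_l}|\delta_s|ds,
\]
the sum being over the same set. By the Cauchy--Schwarz inequality,
\[
\int(\tilde r+\rho^i)\cdot\delta\,dt\le C\Delta\int|\delta|^2dt.
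\]

On the other hand, $\chi-z^i\cdot\delta\ge c_0|\delta|^2$ for a constant $c_0>0$. This follows from \eqref{eq:strict} for bounded $\delta$, and from $|\lambda_i|^2\le C(1+k_i)$ for large $\delta$. Neither $c_0$ nor $C$ depends on the deviation. For $\Delta\le c_0/C$, the quantity \eqref{eq:jensen} is thus at least $\E[\Ec_T(\tilde m+\delta)]$. This equals $1$ because $\tilde m$ is bounded, and the claim is proved.

\textbf{Step 3: the value of the Principal.} Apply \eqref{eq:pri} with $h=h^\vt$. The variable inside the expectation is bounded uniformly in $\eps$ and $\Delta$, and $\bar\P=\P$ on $\Fc_0$. As $\eps\to0$, the right-hand side of \eqref{eq:pri} tends to
\begin{equation}\label{eq:lim}
(1-\vt)^{-\kappa R_P}\,\E^{\bar\P}\Big[e^{R_P\int(h^\vt(t,q_t)-\beta(t,q_t,a_t,\zeta_t+\rho_t))dt}\,\Big|\,\theta=0\Big].
\end{equation}
Under $\P$ and given $W$, the variables
\[
\int_{I_l}\big(\beta(t,q_t,a_t(e_l),\zeta_t(e_l))-\underline h_n(t,q_t)\big)dt
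\]
are independent, centred and bounded by $C\Delta$. Together with \eqref{eq:rho}, this shows that
\[
\int\big(\beta(t,q_t,a_t,\zeta_t+\rho_t)-\underline h_n(t,q_t)\big)dt\longrightarrow0\quad\text{in }L^2(\P),\text{ as }\Delta\to0.
\]
The densities $d\bar\P/d\P$ are bounded in $L^2(\P)$, so the convergence also holds in $\bar\P$-probability. The upper limit of \eqref{eq:lim} is therefore at most $(1-\vt)^{-\kappa R_P}\exp(R_P\int\epsilon_ndt)$. We obtain
\[
V\ge Y_0[h^\vt]-\bar w+\kappa\log(1-\vt)-\int\epsilon_ndt.
\]
Let $n\to\infty$.
\end{proof}

\subsection{Closing the gap}

\begin{proof}[Proof of Theorem \ref{th:main}$(ii)$ and $(iii)$]
$(ii)$ Given a $1$-scheme, let $\bar c^i:=\E^\pi[\lambda_{-i}|s^i]\in C_i(t)$. Since $C_i(t)$ is affine, we may replace $c^i$ by $\bar c^i+(c^i-\bar c^i)/\vt$. This gives a $\vt$-scheme with the same value, and the operation is reversible. Thus $h^\vt=h^1$ for all $\vt$. Let $\vt\to0$ in $(i)$.

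$(iii)$ Here $Y_0[h^\vt]=Th^\vt(\Sigma^\top p)$. Subtracting $(1-\vt)(\lambda_{-i}-c^i)/R_i$ from $\zeta^i$ turns a $1$-scheme into a $\vt$-scheme. Hence $\liminf_{\vt\to1}h^\vt\ge h^1$, and $(i)$ gives the limit of $V_T/T$.

If the $A_i$ are bounded, the subtracted term is at most $C(1-\vt)$ in norm. Schemes within $1$ of the supremum have $\E^\pi|\zeta|^2\le C$. So $h^1-h^\vt\le C(1-\vt)$ at $\Sigma^\top p$. Take $\vt=1-1/T$ in $(i)$.
\end{proof}

\begin{Corollary}\label{cor:fb}
Let Assumptions \ref{as:1} and \ref{as:2} hold, and suppose that $C_i(t)=\R^N$ for all $i$ and $t$. Then $V=V^\FB=Y_0[h^\FB]-\bar w$.
\end{Corollary}

\begin{proof}
Take the deterministic scheme with $z^i=q$ and $\zeta^i=q/(\tau R_i)$, and solve \eqref{eq:r} for $c^i$. Its value is $h^\FB(t,q)$, so $h^1=h^\FB$. Conclude with Theorem \ref{th:main}$(ii)$ and \eqref{eq:fb}.
\end{proof}

\subsection{The linear-quadratic benchmark}

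Suppose now that $\Sigma$ is constant and
\begin{equation}\label{eq:lq}
g(x)=p\cdot x,\qquad A_i=\R^{d_i},\qquad\lambda_i(\alpha)=B_i\alpha,\qquad k_i(\alpha)=\tfrac12\alpha\cdot K_i\alpha,
\end{equation}
with $K_i$ symmetric positive definite. Then $C_i=\sum_{j\ne i}{\rm Im}\,B_j$. Put $q:=\Sigma^\top p$, $M_i:=B_iK_i^{-1}B_i^\top$, and
\[
\Phi(z,\zeta):=\sum_i\Big(q\cdot M_iz^i-\frac12z^i\cdot M_iz^i-\frac{R_i}2|\zeta^i|^2\Big)-\frac{R_P}2\Big|q-\sum_i\zeta^i\Big|^2.
\]

\begin{Corollary}\label{cor:lq}
In the setting \eqref{eq:lq}, we have $V^\pub=T\max_z\Phi(z,z)-\bar w$ and
\[
V=T\max\big\{\Phi(z,\zeta):\ z^i-\zeta^i\in C_i\text{ for all }i\big\}-\bar w.
\]
\begin{itemize}
\item[$(i)$] If $B_i^\top B_j=0$ for all $i\ne j$, then $V=V^\pub$.
\item[$(ii)$] Otherwise, $V>V^\pub$ for all $p$ outside a proper linear subspace.
\item[$(iii)$] If ${\rm Im}\,B_i\cap C_i^\perp=\{0\}$ for all $i$, then $V=V^\FB$.
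\end{itemize}
\end{Corollary}

\begin{proof}
The best reaction to $z^i$ has drift $M_iz^i$ and cost $\frac12z^i\cdot M_iz^i$, so $\beta=\Phi(z,\zeta)$. A vector $c^i$ satisfying \eqref{eq:r} exists exactly when $z^i-\E^\pi[\zeta^i|s^i]\in C_i$. As $\Phi$ is concave, replacing $(z,\zeta)$ by its mean does not lower the value of a scheme. The two formulas follow from Theorems \ref{th:pub} and \ref{th:main}$(ii)$.

Let $z$ be the unique maximiser of $\Phi(z,z)$. By concavity, $V=V^\pub$ if and only if $M_i(q-z^i)\perp C_i$ for all $i$. Equivalently,
\begin{equation}\label{eq:crit}
M_jM_i(q-z^i)=0\qquad\text{for all }i\ne j.
\end{equation}
Since $M_jM_i=0$ exactly when $B_j^\top B_i=0$, this proves $(i)$.

For $(ii)$, it suffices to show that the linear map $q\mapsto q-z^i$ is injective. With $y:=R_P(q-\sum_jz^j)$, the first-order conditions read
\[
M_j(q-z^j)-R_jz^j+y=0\qquad\text{for all }j.
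\]
Suppose that $z^i=q$. Then $y=R_iq$, so $z^j=(M_j+R_jI)^{-1}(M_j+R_iI)q$ and $q\cdot z^j\ge0$. Hence $R_i|q|^2=q\cdot y=-R_P\sum_{j\ne i}q\cdot z^j\le0$, and $q=0$.

The hypothesis of $(iii)$ means that $\ker M_i+C_i=\R^N$. We may thus take $\zeta^i=q/(\tau R_i)$ and $z^i\in(q+\ker M_i)\cap(\zeta^i+C_i)$. This gives $\Phi=h^\FB$, and \eqref{eq:fb} concludes.
\end{proof}

For example, let each Agent work only on his own project, so that $b(a)=(a^1,\dots,a^N)$. Then $B_i^\top B_j$ is the $(i,j)$ entry of $(\Sigma\Sigma^\top)^{-1}$. If the noises of the projects are independent, the contract of Theorem \ref{th:pub} is optimal among all mechanisms. If each noise is correlated with at least one other, the value is the first best.

Consider finally the two-Agent benchmark of \cite[Section 4.2.3]{ep}, with constant volatility. Agent $j$ devotes the effort $a^{i,j}$ to project $i$, the maps $\Gamma_i$ are linear with competition indexes $\gamma_i$, and
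\[
b(a)=(a^{1,1}-a^{1,2},\ a^{2,2}-a^{2,1}),\qquad p=(1+\gamma_1-\gamma_2,\ 1+\gamma_2-\gamma_1)\ne0.
\]
Both $B_1$ and $B_2$ are invertible, so \eqref{eq:crit} fails and $C_i=\R^2$. Thus $V^\pub<V=V^\FB$ for every choice of the parameters.

The mechanism is explicit here. Let $\zeta^i:=q/(\tau R_i)$.
\begin{itemize}
\item If $\theta=0$, both Agents make their first-best efforts, with sensitivities $Z^i=\zeta^i$.
\item If $\theta=i$, Agent $i$ still makes his first-best effort, and his colleague $j$ plays his best reaction to $Z^j$, where
\[
Z^i=\zeta^i+\frac{q-\zeta^i}\vt,\qquad Z^j=q+\frac{R_i}\vt M_j^{-1}(q-\zeta^i).
\]
\end{itemize}
This is the construction of the lower bound with a one-point set $\Xi$, so that $r=\rho=0$. By \eqref{eq:xi}, it is a lottery over three contracts that are affine in $X_T$. Its value tends to $V^\FB+\kappa\log(1-\vt)$ as $\eps\to0$, and then to $V^\FB$ as $\vt\to0$.

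\subsection{Economic interpretation}

Under common information, the incentive $z^i$ of an Agent is also the risk $\zeta^i$ that he bears. Private recommendations separate the two. For additive drifts, Theorem \ref{th:main} shows that the separation is governed by $C_i$: an Agent can be relieved of risk in those directions in which he could mistake the work of his colleagues for noise. The comparison maps enter the value only through their sum. In the benchmark of \cite{ep}, the first-best analysis of which competitive profiles to recruit therefore remains valid under moral hazard.

These gains rely on commitment and on unlimited liability. In the rare state of the benchmark mechanism, the fine is of order $\log(1/\eps)$ and the effort of the colleague is of order $1/\vt$. We do not claim that $V$ is attained in general, or that the recommended equilibrium is unique. For bounded actions and a fixed horizon we obtain in general only bounds, and the value of private recommendations for non-additive drifts remains open.

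\begin{thebibliography}{99}
\small

\bibitem{bo} Barlo, M., \"Ozdo\u{g}an, A. (2014). Optimality of linearity with collusion and renegotiation, {\sl Mathematical Social Sciences}, 71:46--52.

\bibitem{cbcg} Cacciamani, F., Bernasconi, M., Castiglioni, M., Gatti, N. (2024). Multi-agent contract design beyond binary actions, {\sl arXiv:2402.13824}.

\bibitem{cn} Cheridito, P., Nam, K. (2014). BSDEs with terminal conditions that have bounded Malliavin derivative, {\sl Journal of Functional Analysis}, 266(3):1257--1285.

\bibitem{cl} Clarke, F.H. (1983). Optimization and nonsmooth analysis, {\sl Wiley}.

\bibitem{cpt} Cvitani\'c, J., Possama\"i, D., Touzi, N. (2018). Dynamic programming approach to principal--agent problems, {\sl Finance and Stochastics}, 22:1--37.

\bibitem{emp} Elie, R., Mastrolia, T., Possama\"i, D. (2019). A tale of a Principal and many, many Agents, {\sl Mathematics of Operations Research}, 44(2):440--467.

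\bibitem{ep} Elie, R., Possama\"i, D. (2019). Contracting theory with competitive interacting agents, {\sl SIAM Journal on Control and Optimization}, 57(2):1157--1188. Section numbers refer to the 2016 version, {\sl arXiv:1605.08099}.

\bibitem{eg} Evans, L.C., Gariepy, R.F. (1992). Measure theory and fine properties of functions, {\sl CRC Press}.

\bibitem{hs} Hern\'andez Santib\'a\~nez, N. (2022). Principal-Multiagents problem under equivalent changes of measure: general study and an existence result, {\sl arXiv:2208.11575}.

\bibitem{hm} Holmstr\"om, B., Milgrom, P. (1987). Aggregation and linearity in the provision of intertemporal incentives, {\sl Econometrica}, 55(2):303--328.

\bibitem{ht} Huang, Y., Touzi, N. (2026). Backward SDE characterization of the finite horizon Principal-Agent problem, {\sl arXiv:2608.22818}.

\bibitem{kss} Koo, H.K., Shim, G., Sung, J. (2008). Optimal multi-agent performance measures for team contracts, {\sl Mathematical Finance}, 18(4):649--667.

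\bibitem{kp} Kr\v{s}ek, D., Possama\"i, D. (2023). Randomisation with moral hazard: a path to existence of optimal contracts, {\sl arXiv:2311.13278}.

\bibitem{lm} Legros, P., Matthews, S.A. (1993). Efficient and nearly-efficient partnerships, {\sl Review of Economic Studies}, 60(3):599--611.

\bibitem{mir} Mirrlees, J.A. (1999). The theory of moral hazard and unobservable behaviour: part I, {\sl Review of Economic Studies}, 66:3--21 (written in 1975).

\bibitem{my} Myerson, R.B. (1982). Optimal coordination mechanisms in generalized principal--agent problems, {\sl Journal of Mathematical Economics}, 10(1):67--81.

\bibitem{r1} Rahman, D. (2012). But who will monitor the monitor?, {\sl American Economic Review}, 102(6):2767--2797.

\bibitem{r2} Rahman, D. (2014). The power of communication, {\sl American Economic Review}, 104(11):3737--3751.

\bibitem{ro} Rahman, D., Obara, I. (2010). Mediated partnerships, {\sl Econometrica}, 78(1):285--308.

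\bibitem{san} Sannikov, Y. (2008). A continuous-time version of the principal--agent problem, {\sl Review of Economic Studies}, 75:957--984.

\end{thebibliography}
\end{document}
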